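# Sharp Worst-Case Discretization Rates for Continuous-time Constrained Funnel Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of a funnel entry is lost when the funnel synthesis problem of Kim, Luo, and Açıkmeşe is discretized and every constraint must hold between the nodes. We assume Lipschitz or L-smooth channels with constant matrices, $C^2$ data, bounded polytopic inputs with fixed normals, and strict feasibility. The funnel being approximated must have a bounded rate and bounded multipliers, and must leave its entry at bounded speed. Its gain may switch arbitrarily often, and its cross-sections may collapse. On $N$ subintervals, a hold of order $p$ has worst-case relative loss $\Theta(N^{-2(p+1)/(p+2)})$ for both Lyapunov-type and Direct-type funnel dynamics. The first-order hold therefore has order $4/3$, and adapting the grid does not improve the worst case. A single polynomial of degree $N$ has worst-case loss $\Theta(N^{-2})$. For continuous first-order holds, order $4/3$ is attained without intermediate checking points, by filtering a bounded nodal solution. This can fail if the held inputs jump at the nodes.

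## I. Introduction

A funnel surrounds a nominal trajectory with states from which a feedback controller keeps an uncertain system within its constraints. Kim, Luo, and Açıkmeşe [1] compute ellipsoidal funnels from a differential linear matrix inequality (DLMI) and pointwise LMIs. They rewrite the DLMI as funnel dynamics, of Lyapunov type or Direct type, and apply a first-order hold (FOH) to its inputs. They then pursue continuous-time constraint satisfaction (CTCS) with intermediate checking points or successive convexification.

Suppose that CTCS is achieved exactly. How much smaller is the resulting funnel than the continuous-time one, and does the answer depend on the funnel dynamics, the hold, or the checking points?

Interpolation estimates suggest order $p+1$ for a hold of order $p$. However, they need derivatives that a funnel with saturated inputs may not have. We show that convexity can replace these derivatives, and that the sharp worst-case order is
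$$
\nu_p=\frac{2(p+1)}{p+2},\qquad\text{so that}\qquad \nu_0=1,\quad \nu_1=\tfrac43,\quad \nu_2=\tfrac32 .
$$
Averaging a funnel over a time window $\delta$ costs $\delta^2$. Representing the average on subintervals of length $h$ costs $h^{p+1}/\delta^p$. The exponent $\nu_p$ balances these costs, and a four-state example shows that no construction does better.

### A. Related work

The optimal control formulation of funnel synthesis appears in [2] and is developed in [1]. The latter observes a lower cost with Lyapunov-type dynamics and conjectures that they are more expressive. Time sampling of funnel certificates is studied in [3]. Finite sets of LMIs that imply a differential LMI are constructed in [4], [5]. To our knowledge, no sharp rate is known for the loss caused by these parameterizations.

Polynomial solutions approach the optimal value of strictly feasible continuous linear programs [6] and time-varying semidefinite programs [7]. For funnels, we give the rate and a matching lower bound.

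In numerical optimal control, second-order estimates are available under coercivity and regularity assumptions [8], and for linear inclusions without state constraints [9]. First-order estimates are available for state-constrained Lipschitz inclusions [10]. The funnel problem has state constraints and need not be coercive. Its admissible velocities also fail to depend in a Lipschitz manner on the funnel matrix where that matrix is singular.

Balancing the smoothing of a convex differential constraint against a consistency error is an idea used by Krylov for Bellman equations [11]. Our polynomial kernel is a variant of the classical Jackson kernels [12]. The additional work here consists of extending a possibly singular funnel beyond its horizon, preserving the LMIs under interpolation, and proving the lower bounds.

### B. Statement of contributions

The upper bounds below hold under Assumption 1, for funnels and nodal solutions that are bounded in the sense of Definition 3.

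**1)** A hold of order $p$ loses $O(N^{-\nu_p})$ of the entry with either funnel dynamics. A polynomial of degree $N$ loses $O(N^{-2})$ (Theorem 9). For L-smooth channels and the log-determinant or inverse-trace cost, the optimal values converge at these rates without the boundedness hypothesis (Corollary 10).

**2)** A continuous FOH solution checked only at the nodes can be filtered into a funnel that is feasible at all times, with loss $O(N^{-4/3})$ (Theorem 11). Continuity cannot be dropped (Theorem 15).

**3)** These exponents are sharp over a bounded family of time-invariant problems, for every grid and every choice of funnel dynamics. If the channel matrices may vary in time, one smooth problem gives the same lower bounds for all holds, up to a logarithmic factor (Theorem 13).

### C. Notation

The horizon is $[0,T]$, and the uniform grid is $t_k=kh$ with $h=T/N$. We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, spectral, and Frobenius norms, and $X^+$ for the pseudoinverse.

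The positive constants $M$ and $c$ may change between lines. These constants, those in $O(\cdot)$, and the meaning of "large $N$" depend only on $p$, $T$, the dimensions, $\Lambda$, and the bounds and strictly feasible funnel in Assumption 1.

## II. Funnels, Funnel Dynamics, and Entry Loss

### A. Funnel constraints

The deviation from the nominal trajectory obeys
$$
\dot\eta=A(t)\eta+B(t)\xi+F(t)w+\sum_iE_i\,\delta p_i,\qquad \delta q_i=C_i\eta+D_i\xi ,
$$
where $|w|\le1$ and $\delta p_i$ is a nonlinear function of $\delta q_i$. The variables are the funnel matrix $Q$, the product $Y=KQ$ with the gain $K$, and one scalar multiplier $\sigma_i$ per channel. The two channel models of [1] are as follows.

- For a Lipschitz channel with constant $\gamma_i(t)$, set $\lambda_i=\sigma_i$ and $\vartheta_i=\gamma_i^2$.
- For an L-smooth channel with constant $\beta_i(t)$, fix $\lambda_i>0$ and set $\vartheta_i=\lambda_i\beta_i^2$.

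For a fixed decay rate $\alpha$, let
$$
H=AQ+QA^\top+\alpha Q+BY+Y^\top B^\top,\qquad G=\alpha^{-1}FF^\top+\sum_i\vartheta_i\sigma_iE_iE_i^\top .
$$
Without a disturbance, $\alpha=0$ and the term in $F$ is omitted. Define $Z$ and $\zeta=(Y,\sigma,Z)$ by
$$
\dot Q=f(t,Q,\zeta):=H(t,Q,Y)+G(t,\sigma)+Z. \tag{1}
$$
Let $V$ stack the matrices $V_i=C_iQ+D_iY$. The DLMI, the multiplier conditions for the L-smooth channels, and the input constraints of [1] are, respectively,
$$
\begin{bmatrix}Z&V^\top\\V&\operatorname{blkdiag}(\lambda_iI)\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\sigma_iI&V_i\\V_i^\top&Q\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}b_j(t)&g_j^\top Y\\Y^\top g_j&Q\end{bmatrix}\succeq0. \tag{2}
$$
Here $b_j$ is the squared clearance of the nominal input. We abbreviate (2) as $\mathcal L(Q,\zeta,b)\succeq0$. The map $\mathcal L$ is affine and has constant coefficients. The normalized state constraints and the terminal constraint are
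$$
a_l(t)^\top Q(t)a_l(t)\le1,\qquad Q(T)\preceq Q_f. \tag{3}
$$

A *feasible funnel* is a triple $(Q,Y,\sigma)$, with $Q$ absolutely continuous and $Y,\sigma$ measurable, that satisfies (1)–(2) almost everywhere and (3) everywhere. We allow singular $Q$. The approximating funnels constructed below have $Q\succ0$, so they are invariant and satisfy the constraints under $K=YQ^{-1}$, by [1].

**Assumption 1.**

(a) The matrices $C_i,D_i,E_i$ are constant. The functions $A,B,F,\vartheta_i,a_l,b_j$ are $C^2$.

(b) The vectors $g_j$ are constant and span the input space, and each $b_j$ is positive on $[0,T]$.

(c) Some smooth funnel satisfies (2) and (3) strictly on $[0,T]$.

We extend the data to $\mathbb R$ with bounded $C^2$ norms.

### B. Discretization and entry loss

**Definition 2.** A triple has a *hold of order $p$* if $Y$, $\sigma$, and the slack input are polynomials of degree at most $p$ on each subinterval. The slack input is $Z_1=\dot Q-H$ for Lyapunov-type dynamics and $Z_2=\dot Q$ for Direct-type dynamics. The hold is *continuous* if these three inputs are continuous. A *nodal solution* is an FOH triple that satisfies (2) and (3) at the nodes, for both one-sided values.

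We do not impose the ordering of $Z_2$ that [1] proposes for preserving positivity.

**Definition 3.** A triple is *$\Lambda$-bounded* if $\|Q\|,\|\dot Q\|,|\sigma|\le\Lambda$ and
$$
|Q(t)^{1/2}\ell|\le|Q(0)^{1/2}\ell|+\Lambda t\qquad\text{for all unit vectors }\ell. \tag{4}
$$
For a nodal solution these conditions are required only at the nodes. A funnel with matrix $\hat Q$ has *loss at most $\Delta$* relative to $Q$ if $\hat Q(0)\succeq(1-\Delta)Q(0)$.

If $Q(0)\succeq\mu I$ with $\mu>0$, the rate bound implies (4) with constant $\Lambda/(2\sqrt\mu)$. No regularity of $Y$ or $\sigma$ is required.

**Lemma 4.** *The input LMIs imply $Y=UQ^{1/2}$, where $U=Y(Q^{1/2})^+$ satisfies $|U^\top g_j|^2\le b_j$ and $\|U\|\le M$. Every feasible funnel satisfies $\|Q\|,\|Y\|\le M$ and*
$$
|Q(t)^{1/2}\ell|\le|Q(T)^{1/2}\ell|+M(T-t)\qquad\text{for all unit vectors }\ell, \tag{5}
$$
*where $M$ depends only on the data.*

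*Proof.* The first claim follows from the Schur complement and Assumption 1(b). By (2), $Z\succeq0$ and $\sigma\ge0$, so $\dot Q\succeq H$. Hence
$$
\ell^\top\dot Q\ell\ge-M(1+\|Q\|^{1/2})\,|Q^{1/2}\ell| . \tag{6}
$$
Summing over an orthonormal basis gives $\operatorname{tr}\dot Q\ge-M(1+\operatorname{tr}Q)$. The terminal constraint then bounds $Q$, and therefore $Y$. Integrating (6) gives (5). ∎

We say that a triple *has error $e$* if (2) and (3) hold after relaxing each inequality by $eI$.

**Lemma 5.** *Consider the triples with a given hold and type, or the polynomial triples of degree at most $N$. Let $N$ be large and $e>0$ small. If a member of the class has error $e$ and entry at least $Q_0-eI$, then the class contains a feasible funnel with $Q\succ0$ and entry at least $(1-Me)Q_0$. The same holds when the constraints are imposed only at the nodes.*

*Proof.* Interpolate the inputs of the funnel in Assumption 1(c) and integrate the funnel dynamics. For the polynomial class, use polynomial approximation instead. The values of $(Q,\dot Q,Y,\sigma)$ converge uniformly. Thus, for large $N$, the class contains a bounded funnel that satisfies (2) and (3) with a fixed margin $\mu_0>0$. In particular its matrix is at least $\mu_0I$. Take the convex combination that gives this funnel weight $2e/\mu_0$. All constraints are affine, so the claims follow. ∎

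## III. Reflection and Averaging of Funnels

### A. Extension beyond the horizon

One-sided averaging can move the entry by an amount of order $\delta$. We therefore reflect the funnel through its endpoints. Since $Q$ may be singular there, the input must be transported through a factor of $Q$.

**Lemma 6.** *Let $X,S$ be symmetric $n\times n$ matrices with $|X\ell|\le|S\ell|+s|\ell|$ for all $\ell$. Then some $\Gamma$ with $\|\Gamma\|\le1$ satisfies $\|X-S\Gamma\|_F\le\sqrt n\,s$.*

*Proof.* Let $\Gamma$ minimize the distance, and put $W=X-S\Gamma$. By optimality, $\Gamma$ maximizes $\operatorname{tr}(W^\top S\Gamma')$ over $\|\Gamma'\|\le1$. This maximum is $\sum_i|SWv_i|$, where the $v_i$ are right singular vectors of $SW$. Therefore
$$
\|W\|_F^2=\operatorname{tr}(W^\top X)-\sum_i|SWv_i|\le\sum_i\big(|XWv_i|-|SWv_i|\big)\le s\sqrt n\,\|W\|_F. \qquad ∎
$$

For $t$ outside $[0,T]$, let $t_e$ be the nearer endpoint, $s=|t-t_e|$, and $t^*=2t_e-t$.

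**Lemma 7.** *There is $r_0\in[c,T/2]$ such that every $\Lambda$-bounded feasible funnel extends to $[-r_0,T+r_0]$ with the following properties. The functions $Q,\dot Q,\zeta$ are bounded by $M$, equation (1) holds, and outside $[0,T]$,*
$$
Q(t)+Q(t^*)=2Q(t_e)+O(s^2),\qquad \mathcal L(Q,\zeta,b)(t)\succeq-Ms^2I . \tag{7}
$$

*Proof.* Put $X=Q(t^*)^{1/2}$ and write $Y(t^*)=UX$ as in Lemma 4. By (4) or (5), Lemma 6 gives a matrix $W=O(s)$ with $(X-W)(X-W)^\top\preceq Q(t_e)$. It is the residual of a projection onto a convex set, so it is continuous in $t$. With $X'=X-2W$, expansion gives
$$
Q^\sharp:=2Q(t_e)-Q(t^*)+2WW^\top=X'X'^\top+P,\qquad P\succeq0 .
$$
Both $Q^\sharp$ and $X'X'^\top$ equal $Q(t^*)+O(s)$, so $P=O(s)$. Set
$$
U'=(1-M_1s)U,\quad Y(t)=U'X'^\top,\quad \sigma_i(t)=\sigma_i(t^*)+M_2s,\quad Z^\sharp=Z(t^*)+M_3sI .
$$
We claim that (2) holds at $(Q^\sharp,Y(t),\sigma(t),Z^\sharp,b(t))$ for small $s$, if $M_1,M_2,M_3$ are chosen large in this order.

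For the input LMIs, it suffices that $|U'^\top g_j|^2\le b_j(t)$. This holds because $b_j$ is positive and Lipschitz.

For an L-smooth channel, we have $\sigma_i(t^*)\ge\|C_iX+D_iU\|^2$. The new $V_i$ factors as
$$
\begin{bmatrix}C_iX'+D_iU'&C_iP^{1/2}\end{bmatrix}\begin{bmatrix}X'&P^{1/2}\end{bmatrix}^\top .
$$
The squared norm of the first factor is at most $\sigma_i(t^*)+O(s)$, which gives the multiplier LMI.

For the first LMI, $V_i$ changes by a matrix $V_i'=O(s)$. If $\lambda_i$ is fixed, then $V_i^\top V_i/\lambda_i$ changes by $O(s)$. If $\lambda_i=\sigma_i$, subadditivity of $(V,\lambda)\mapsto V^\top V/\lambda$ bounds the increase by $V_i'^\top V_i'/(M_2s)=O(s)$. This proves the claim.

Finally, define
$$
Q(t)=2Q(t_e)-Q(t^*)\pm M_4s^2I, \tag{8}
$$
with the plus sign at $T$ and the minus sign at $0$. In both cases $\dot Q(t)=\dot Q(t^*)+2M_4sI$. The matrix $Z(t)$ determined by (1) therefore equals $Z(t^*)+2M_4sI+O(s+M_4s^2)$. It dominates $Z^\sharp$ when $M_4$ is large and $r_0\le1/M_4$. Since $Q(t)-Q^\sharp=O(s^2)$, we obtain (7). ∎

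Beyond $[-r_0,T+r_0]$, extend $Q$ by its end values and $\zeta$ by zero. After enlarging $M$, we have $\mathcal L\succeq-M\operatorname{dist}(t,[0,T])^2I$ almost everywhere on $\mathbb R$.

### B. Averaging in time

**Lemma 8.** *Let $z$ have an even density that is nonincreasing in $|z|$, with $\mathbb Ez^2=O(\delta^2)$. Put $\bar Q(t)=\mathbb EQ(t+z)$ and $\bar\zeta(t)=\mathbb E\zeta(t+z)$. Then on $[0,T]$,*
$$
\mathcal L(\bar Q,\bar\zeta,b)\succeq-M\delta^2I,\qquad a_l^\top\bar Qa_l\le1+M\delta^2, \tag{9}
$$
$$
\bar Q(t)=\bar Q(0)+\int_0^tf(\tau,\bar Q,\bar\zeta)\,d\tau+O(\delta^2). \tag{10}
$$
*At both endpoints, $\bar Q=Q+O(\delta^2)$.*

*Proof.* The $O(z^2)$ estimates below need checking only for $|z|\le r_0$, because all functions involved are bounded.

The endpoint claim follows from (7) and the symmetry of $z$. The first inequality in (9) follows by averaging $\mathcal L(t+z)\succeq-Mz^2I$ and using $\mathbb Eb(t+z)=b(t)+O(\delta^2)$.

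For the state constraint, put $\chi=a_l^\top Qa_l-1$. Since $a_l$ is $C^2$, $Q$ is Lipschitz, and $\mathbb Ez=0$,
$$
a_l(t)^\top\bar Q(t)a_l(t)-1=\mathbb E\chi(t+z)+O(\delta^2).
$$
On $[0,T]$ we have $\chi\le0$. At an exterior point $\tau$ at distance $s\le r_0$, (7) gives $\chi(\tau)\le-\chi(\tau^*)+O(s^2)$. The mirror point $\tau^*$ is at least as close to $t$ as $\tau$ is, so it has at least as much weight. Pairing these points and using $s\le|\tau-t|$ gives $\mathbb E\chi(t+z)\le M\delta^2$.

For (10), let $\psi(\tau)=(\partial_tf)(\tau,Q(\tau),\zeta(\tau))$, which is bounded. Expanding the coefficients of $f$ in (1) gives
$$
Q(t+z)-Q(z)=\int_0^tf\big(\tau,Q(\tau+z),\zeta(\tau+z)\big)d\tau+z\int_0^t\psi(\tau+z)\,d\tau+O(z^2).
$$
The last integral equals $\int_0^t\psi+O(|z|)$. Take expectations, using $\mathbb Ez=0$ and the fact that $f$ is affine in $(Q,\zeta)$. ∎

## IV. Accuracy of the Solution Methods

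### A. Holds and polynomials

**Theorem 9.** *Under Assumption 1, let $(Q,Y,\sigma)$ be a $\Lambda$-bounded feasible funnel, and let $N$ be large.*

*(a) For each $p\ge0$ and either type of funnel dynamics, there is a feasible funnel with a hold of order $p$ on the uniform grid and loss at most $MN^{-\nu_p}$. The hold is continuous if $p\ge1$.*

*(b) There is a feasible polynomial funnel of degree at most $N$ with loss at most $MN^{-2}$.*

*In both cases the funnel matrix is positive definite, and the matrix, its rate, and the multipliers are bounded by $M$.*

*Proof.* (a) Put $\delta=h^{(p+1)/(p+2)}$, so that
$$
h^{p+1}\delta^{-p}=\delta^2,\qquad (h/\delta)^{p+1}=\delta .
$$
Apply Lemma 8 with the density $\kappa(z)\propto(1+z^2/\delta^2)^{-2}$. It satisfies $|\kappa^{(j)}|\le M_j\delta^{-j}\kappa$. Hence $\bar\zeta^{(j)}=O(\delta^{-j})$ and $\bar Q^{(j)}=O(\delta^{1-j})$ for $j\ge1$.

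Let $\mathcal I$ denote interpolation at $p+1$ equally spaced points of each subinterval, including both ends. For $p=0$, use the left end. Then $\mathcal I\bar Q=\bar Q+O(\delta^2)$, and likewise $\mathcal I\bar b=b+O(\delta^2)$. The available pointwise bound on $\mathcal I\bar\zeta-\bar\zeta$ is only $O(\delta)$. The next three steps show that this error costs just $O(\delta^2)$.

*Step 1: interpolation preserves the LMIs.* The tuple $(\mathcal I\bar Q,\mathcal I\bar\zeta,\mathcal I\bar b)(t)$ is the integral of $(Q,\zeta,b)(\tau)$ against the weight $\mathcal I[\kappa(\cdot-\tau)](t)$. This weight has integral one. It equals $\kappa(t-\tau)(1+O(h/\delta))$ uniformly in $\tau$, so it is positive for large $N$. Averaging as in Lemma 8 gives
$$
\mathcal L(\bar Q,\mathcal I\bar\zeta,b)\succeq-M\delta^2I. \tag{11}
$$

*Step 2: the interpolation error does not accumulate.* We claim that
$$
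\int_0^t(\mathcal I\bar\zeta-\bar\zeta)\,d\tau=O(\delta^2). \tag{12}
$$
An incomplete subinterval contributes $O(h\delta)$. Put $g=\bar\zeta^{(p+1)}$. By the Peano kernel theorem, the first $j$ subintervals contribute
$$
h^{p+1}\int_0^1\omega(x)\Big[h\sum_{k<j}g(t_k+hx)\Big]dx
$$
for a bounded function $\omega$ that depends only on $p$. Apply the Euler–Maclaurin formula of order $p+1$ to the bracket. The integral of $g$ is a difference of two values of $\bar\zeta^{(p)}$, so it is $O(\delta^{-p})$. The boundary terms are $O(h\delta^{-p-1})$. The remainder is $O(h^{p+1}\delta^{-2p-2})=O(\delta^{-p})$. Thus the bracket is $O(\delta^{-p})$, which proves (12).

*Step 3: interpolation nearly commutes with the data.* Let $d$ be a $C^2$ coefficient and $v$ a component of $(\bar Q,\bar\zeta,1)$. Then
$$
\mathcal I(dv)-d\,\mathcal Iv=O(\delta^2). \tag{13}
$$
Indeed, on a subinterval $d$ is affine up to $O(h^2)$, and its constant part commutes with $\mathcal I$. Multiplication by $t-t_k$ commutes with $\mathcal I$ on polynomials of degree less than $p$. The function $v$ is within $O((h/\delta)^p)$ of such a polynomial, taken to be zero if $p=0$. The remainder contributes $O(h(h/\delta)^p)=O(\delta^2)$.

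*Step 4: construction.* Take $\hat Y=\mathcal I\bar Y$, $\hat\sigma=\mathcal I\bar\sigma$, and $\hat Q(0)=\bar Q(0)$. According to the type, use the slack input
$$
Z_1=\mathcal I[G(t,\bar\sigma)+\bar Z]\qquad\text{or}\qquad Z_2=\mathcal I[f(t,\bar Q,\bar\zeta)] .
$$
By (13), $\dot{\hat Q}$ equals $f(t,\hat Q,\mathcal I\bar\zeta)+O(\delta^2)$ in the first case and $f(t,\bar Q,\mathcal I\bar\zeta)+O(\delta^2)$ in the second. Integration by parts shows that (12) remains true with a $C^1$ coefficient in the integrand. Subtracting (10) and applying Grönwall's inequality gives $\hat Q=\bar Q+O(\delta^2)$.

Consequently, the matrix $\hat Z$ defined by (1) equals $\mathcal I\bar Z+O(\delta^2)$. By (11) and Lemma 8, the triple has error $O(\delta^2)$ and entry $Q(0)+O(\delta^2)$. Lemma 5 completes the proof of (a).

(b) Let $k$ be the largest odd integer with $7k\le N$. Put $L=T+r_0$ and $P(x)=(\mathsf T_k(x/L)/x)^6$, where $\mathsf T_k$ is the Chebyshev polynomial. On $[-L,L]$ use the density
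$$
\kappa(z)\propto\int_z^LxP(x)\,dx .
$$
It is an even polynomial of degree less than $6k$ and is nonincreasing in $|z|$. Since $|\mathsf T_k(x)|=|\sin(k\arcsin x)|$, we have $P(x)\le M\min(k,1/|x|)^6$, and $P(x)\ge ck^6$ for $|x|\le L/k$. Therefore
$$
\mathbb Ez^2=\frac{\int_0^Lx^4P\,dx}{3\int_0^Lx^2P\,dx}=O(k^{-2}).
$$
Apply Lemma 8 with $\delta=1/k$. Restricting the averages to $t+z\in[-r_0,T+r_0]$ changes them by $O(k^{-2})$ and makes them polynomials in $t\in[0,T]$. Use these polynomials for $\hat Y$ and $\hat\sigma$.

By Jackson's theorem [12], the $C^2$ coefficients of $f$ are within $O(k^{-2})$ of polynomials of degree $k$. Substitute all these polynomials in $f$ and integrate from $\bar Q(0)$. This gives $\hat Q$ of degree at most $7k$. By (10), $\hat Q=\bar Q+O(k^{-2})$, and hence $\hat Z=\bar Z+O(k^{-2})$. Lemmas 8 and 5 finish the proof. ∎

### B. Convergence of the optimal cost

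Let $W_0\succ0$ be a weight, and let $J$ be either $-\log\det(W_0Q(0)W_0)$ or $\operatorname{tr}[(W_0Q(0)W_0)^{-1}]$. Denote its infimum over all feasible funnels by $J^*$.

**Corollary 10.** *Suppose that Assumption 1 holds and every channel is L-smooth. For large $N$, there are feasible funnels of cost at most $J^*+MN^{-\nu_p}$ with a hold of order $p$ of either type, and of cost at most $J^*+MN^{-2}$ with polynomial degree at most $N$. The infimum $J^*$ need not be attained.*

*Proof.* Take a minimizing sequence. By Assumption 1(c), its members may be taken positive definite. Bounded cost and Lemma 4 give a common bound $Q(0)\succeq\mu I$.

For one member, put $K=YQ^{-1}$ and $\sigma_i'=\|V_iQ^{-1}V_i^\top\|$. Then $\sigma_i'\le\sigma_i$, and $\sigma_i'\le M$ by Lemma 4. Starting from $Q'(0)=Q(0)$, solve
$$
\dot Q'=H(t,Q',KQ')+G(t,\sigma')+\sum_i\lambda_i^{-1}Q'(C_i+D_iK)^\top(C_i+D_iK)Q' .
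$$
The matrix $Q$ is a supersolution of this Riccati equation, so comparison gives $0\prec Q'\preceq Q$ on $[0,T]$. Hence $(Q',KQ',\sigma')$ is feasible and has the same entry. Lemma 4 bounds the right-hand side by a constant that depends only on the data.

The modified sequence is therefore $\Lambda$-bounded for a single $\Lambda$. Apply Theorem 9 to a member with cost at most $J^*+N^{-2}$. A loss $\Delta\le1/2$ raises either cost by $O(\Delta)$. ∎

## V. Continuous-time Constraint Satisfaction

A bounded nodal solution can violate the constraints between nodes by an amount of order $h$. The following procedure restores feasibility at a smaller cost.

1. For Lyapunov-type dynamics, convert the solution to Direct type.
2. Reflect the nodal values through both endpoints as in Lemma 7.
3. Average $(Q_k,\zeta_k)$ over centered windows of $2m+1$ nodes, where $m=\lceil N^{1/3}\rceil$.
4. Integrate the FOH of the resulting rates and apply Lemma 5.

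**Theorem 11.** *Under Assumption 1, let $N$ be large and consider a $\Lambda$-bounded nodal solution of either type with a continuous FOH. The procedure returns a Direct-type FOH funnel on the same grid that is positive definite, is feasible on all of $[0,T]$, and has loss at most $MN^{-4/3}$.*

*Proof.* First consider Direct-type dynamics. Continuity of the hold gives
$$
Q_{k+1}-Q_k=\tfrac h2(f_k+f_{k+1}),\qquad f_k=f(t_k,Q_k,\zeta_k). \tag{14}
$$
For $y_k=\ell^\top Q_k\ell$, (6) and (14) give $y_{k+1}-y_k\ge-Mh(\sqrt{y_k}+\sqrt{y_{k+1}})$. Thus (5) holds at the nodes, and the construction of Lemma 7 applies there. The extension (8) preserves (14), because the trapezoidal rule is symmetric and is exact for the derivative of $s^2$.

Let $z$ be uniform on $\{-mh,\dots,mh\}$ and put $\delta=mh$. The proof of Lemma 8 applies on the grid, with trapezoidal sums in place of integrals. In particular, shifting such a sum of a bounded function by $z$ changes it by $O(|z|)$. We also have
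$$
\bar\zeta_{k+1}-\bar\zeta_k=O(1/m),\qquad \bar Q_{k+1}-\bar Q_k=O(h). \tag{15}
$$

Let $\mathcal I$ be linear interpolation. Set $\hat Y=\mathcal I\bar Y$ and $\hat\sigma=\mathcal I\bar\sigma$, and integrate $\dot{\hat Q}=\mathcal I[f(t,\bar Q,\bar\zeta)]$ from $\bar Q_0$. The grid version of (10) gives $\hat Q_k=\bar Q_k+O(\delta^2)$. By (15), $\dot{\hat Q}$ changes by $O(1/m)$ on each subinterval and equals $f(t,\mathcal I\bar Q,\mathcal I\bar\zeta)+O(h/m)$. Therefore, at every time,
$$
\hat Q=\mathcal I\bar Q+O(\delta^2+h/m),\qquad \hat Z=\mathcal I\bar Z+O(\delta^2+h/m).
$$
Linear interpolation preserves (9), up to errors $O(h^2)$ from $b$ and $a_l$. The triple thus has error $O(m^2h^2+h/m)=O(N^{-4/3})$ and entry $Q_0+O(\delta^2)$. Apply Lemma 5.

It remains to convert a Lyapunov-type solution. The trapezoidal rule integrates $Z_1$ exactly. Write $H=\mathcal A(t)Q+\mathcal B(t)Y$ with linear maps $\mathcal A,\mathcal B$. On a subinterval, $\dot Y$ and $\dot Z_1$ are constant and $O(1/h)$. Hence $\ddot Q=(\dot Q_{k+1}-\dot Q_k)/h+O(1)$, and
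$$
\frac{d^2H}{dt^2}=\frac{\mathcal A(t_k)(\dot Q_{k+1}-\dot Q_k)+2\dot{\mathcal B}(t_k)(Y_{k+1}-Y_k)}{h}+O(1).
$$
The quadrature error on that subinterval is $h^2/12$ times the numerator, plus $O(h^3)$. The sequences $\dot Q_k,Y_k$ are bounded and $\mathcal A,\dot{\mathcal B}$ are Lipschitz. Summation by parts therefore bounds every partial sum of the errors by $O(h^2)$.

Recomputing $Q$ from the nodal rates by the trapezoidal rule thus changes its nodal values by $O(h^2)$. The nodal version of Lemma 5 gives a Direct-type nodal solution with loss $O(h^2)$. The quantities $|Q_k^{1/2}\ell|$ change by $O(h)$, so (4) persists at the nodes with a larger constant. The first part of the proof now applies. ∎

**Corollary 12.** *Under the hypotheses of Corollary 10, fix a sufficiently large $\Lambda$. Minimize $J$ over continuous nodal solutions of either type, subject to $\|Q\|,\|\dot Q\|,|\sigma|\le\Lambda$ at the nodes. For large $N$, filtering a minimizer gives a feasible funnel of cost at most $J^*+MN^{-4/3}$.*

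*Proof.* The funnel of Corollary 10 with $p=1$ is admissible in this minimization. The minimizer therefore has cost at most $J^*+MN^{-4/3}$, and its entry is uniformly positive definite. This gives (4), so Theorem 11 applies. ∎

## VI. Worst-Case Examples

### A. An oscillating funnel

Let $T=1$ and $\Omega=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Let $\varepsilon$ be either a constant in $(0,1]$ or the smooth function $\varepsilon(t)=e^{-1/(1-t)}$. In both cases $\varepsilon$ is nonincreasing and $|\dot\varepsilon|\le1$. For $\eta_1,\eta_2,\xi\in\mathbb R^2$, consider
$$
\dot\eta_1=-2\eta_1+\delta p_++\delta p_-,\qquad \dot\eta_2=\xi,\qquad
\delta q_\pm=\eta_1\pm\big(\varepsilon\xi-(\Omega+\dot\varepsilon I)\eta_2\big). \tag{16}
$$
Both channels are L-smooth with $\beta_\pm=\lambda_\pm=1$. The components of $\eta_1$ are confined to $[-1,1]$, those of $\xi$ to $[-3,3]$, and $Q_f=6I$.

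The triple $Q=q^\circ I$, $Y=0$, $\sigma_\pm=4q^\circ$, with $q^\circ=e^{9(t-1)}/7$, is strictly feasible with a margin independent of $\varepsilon$. Thus the problems with constant $\varepsilon$ are time-invariant and satisfy Assumption 1 uniformly.

Put $\varphi(t)=\int_0^t\varepsilon^{-1}$ and $R=\left[\begin{smallmatrix}\cos\varphi&\sin\varphi\\\sin\varphi&-\cos\varphi\end{smallmatrix}\right]$. Define
$$
Q^*=\begin{bmatrix}I&\varepsilon R\\\varepsilon R&2(1+t)\varepsilon^2I\end{bmatrix},\qquad
Y^*=(\Omega+\dot\varepsilon I)\begin{bmatrix}R&2(1+t)\varepsilon I\end{bmatrix},\qquad \sigma_\pm^*=1 .
$$
Here $V_\pm=[\,I\ \ \varepsilon R\,]$ and $\dot R=\Omega R/\varepsilon$. Substitution in (1) gives $Z=V^\top V$. For $t<1$ we also have $V_\pm Q^{*-1}V_\pm^\top=I$ and $Y^*Q^{*-1}Y^{*\top}\preceq8I$, and (3) holds. Hence this funnel is feasible.

Moreover, $Q^*=XX^\top$ for $X=\left[\begin{smallmatrix}I&0\\\varepsilon R&\varepsilon\sqrt{1+2t}\,I\end{smallmatrix}\right]$, and $X,\dot X$ are bounded independently of $\varepsilon$. The funnel is therefore $\Lambda$-bounded for an absolute constant $\Lambda$.

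**Theorem 13.** *Fix $p\ge0$ and let $N$ be large. Suppose that a feasible funnel for (16) satisfies $Q(0)\succeq(1-\Delta)Q^*(0)$.*

*(a) Let $\varepsilon=(2N)^{-\nu_p/2}$. If $Y$ is piecewise polynomial of degree at most $p$ on any partition into $N$ intervals, then $\Delta\ge cN^{-\nu_p}$.*

*(b) Let $\varepsilon(t)=e^{-1/(1-t)}$. Under the same condition on $Y$, $\Delta\ge cN^{-\nu_p}(\ln N)^{-4}$.*

*(c) Let $\varepsilon=1/(4\pi N)$. If $Y$ is a polynomial of degree at most $N$, then $\Delta\ge cN^{-2}$.*

*No parameterization of $Q$ or $\sigma$ is assumed.*

*Proof.* The state constraints force $\Delta\ge0$, and we may assume $\Delta\le1$. The proof of Lemma 4 does not use constancy of the channel matrices, so $Q$ and $Y$ are uniformly bounded.

*Step 1: two consequences of the LMIs.* Partition $Q$ and $Y=[Y_1\ Y_2]$ into $2\times2$ blocks, and let $E=[I\ 0]^\top$. Then $A=-2EE^\top$ and $V_++V_-=2E^\top Q$. Combining $Z\succeq V^\top V$ with $(V_\pm-E^\top)^\top(V_\pm-E^\top)\succeq0$ gives
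$$
\Xi:=\dot Q-BY-Y^\top B^\top-(\sigma_++\sigma_--2)EE^\top\succeq0. \tag{17}
$$
Put $S=\varepsilon Y_1-(\Omega+\dot\varepsilon I)Q_{21}$, so that $V_\pm E=Q_{11}\pm S$. Congruence of the multiplier LMIs with $[\,I\ \ {-E^\top}]$ gives
$$
\sigma_\pm I\succeq Q_{11}\pm(S+S^\top). \tag{18}
$$

*Step 2: a small loss forces oscillation.* For a real $2\times2$ matrix $P=(p_{jk})$, define
$$
\langle P\rangle=\tfrac12(p_{11}-p_{22})+\tfrac i2(p_{12}+p_{21}).
$$
Then $\langle P^\top\rangle=\langle P\rangle$ and $\langle\Omega P\rangle=i\langle P\rangle$. For symmetric $P$, $\lambda_{\max}(P)=\frac12\operatorname{tr}P+|\langle P\rangle|$. Let
$$
m=\tfrac12\operatorname{tr}Q_{11},\qquad q=\langle Q_{21}\rangle,\qquad y=\langle Y_1\rangle,
$$
$$
r=\langle S\rangle=\varepsilon y-(i+\dot\varepsilon)q,\qquad \rho=\langle\Xi_{21}\rangle=\dot q-y .
$$
By (18) and the triangle inequality, $\sigma_++\sigma_-\ge2m+4|r|$. The first diagonal block of (17) then gives
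$$
\dot m\ge2(m-1)+4|r|+\tfrac12\operatorname{tr}\Xi_{11}.
$$
Multiply by $e^{-2t}$ and integrate, using $m(0)\ge1-\Delta$ and $m(1)\le1$. We obtain $\int_0^1(|r|+\operatorname{tr}\Xi_{11})\le M\Delta$. The second diagonal block gives $\int_0^1\operatorname{tr}\Xi_{22}\le M$. Since $\Xi\succeq0$, the Cauchy–Schwarz inequality yields
$$
\int_0^1|r|\le M\Delta,\qquad \int_0^1|\rho|\le M\sqrt\Delta . \tag{19}
$$
The matrix $Q(0)-(1-\Delta)Q^*(0)$ is positive semidefinite and bounded, and its first diagonal block has trace at most $2\Delta$. Hence $|q(0)-\varepsilon(0)|\le M\sqrt\Delta$.

Put $v=e^{-i\varphi}q/\varepsilon$ and $y^*=(i+\dot\varepsilon)e^{i\varphi}$. Then
$$
y=y^*v+\frac r\varepsilon,\qquad \dot v=e^{-i\varphi}\Big(\frac\rho\varepsilon+\frac r{\varepsilon^2}\Big). \tag{20}
$$
Let $[0,t']$ be an interval on which $\varepsilon\ge\varepsilon_*$. If $\Delta\le\theta\varepsilon_*^2$ with $\theta\le1$, then
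$$
|v(0)-1|+\int_0^{t'}|\dot v|\le M\sqrt\theta. \tag{21}
$$
Fix a small constant $\theta$ for which the right-hand side is at most $1/2$. In each case we shall prove $\Delta\ge c\varepsilon_*^2$, so we may assume $\Delta\le\theta\varepsilon_*^2$.

*Step 3: a hold cannot follow the oscillation.* Take $\tau=1$ in (a) and $\tau=\frac12(\ln N)^{-2}$ in (b). Put
$$
d=\frac\tau{2N},\qquad \varepsilon_*=\tau(2N)^{-\nu_p/2}.
$$
Then $\varepsilon_*^{p+2}=2Nd^{p+2}$ and $d/\varepsilon_*\to0$.

There is an interval of length $\tau$ on which $\varepsilon_*\le\varepsilon\le2\varepsilon_*$. In (b), this holds because that range of values occupies a length of at least $\ln2/\ln^2(1/\varepsilon_*)$, and $\varepsilon_*\ge1/N$ for large $N$. Divide the interval into $2N$ windows of length $d$. At least $N$ windows have no breakpoint of $Y$ in their interior.

On such a window $\mathcal W$, take a rescaled smooth bump $\psi\ge0$ with integral one and $|\psi^{(p+1)}|\le Md^{-p-2}$. Repeated differentiation gives
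$$
(y^*)^{(p+1)}=\varepsilon^{-p-1}e^{i\varphi}\big(i^{p+2}+o(1)\big).
$$
The error term is zero in (a). In (b), it is a polynomial without constant term in $\varepsilon$ and its derivatives, which all vanish as $t\to1$. Since $\varphi$ varies by at most $d/\varepsilon_*$ on $\mathcal W$, we obtain $|\int\psi^{(p+1)}y^*|\ge c\varepsilon_*^{-p-1}$.

On the other hand, $\int\psi^{(p+1)}y=0$. Insert (20), and write $v$ as its value at one point of $\mathcal W$ plus an error of at most $\int_{\mathcal W}|\dot v|$. Since $|v|\ge1/2$,
$$
c\,\varepsilon_*^{-p-1}\le Md^{-p-1}\int_{\mathcal W}|\dot v|+Md^{-p-2}\varepsilon_*^{-1}\int_{\mathcal W}|r| .
$$
Sum over the $N$ windows, use (19) and (21), and multiply by $d^{p+2}\varepsilon_*$. The result is
$$
c\,\varepsilon_*^2\le Md\varepsilon_*+M\Delta .
$$
Because $d/\varepsilon_*\to0$, we have $\Delta\ge c\varepsilon_*^2$. This proves (a) and (b).

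*Step 4: polynomials.* In (c), take $\varepsilon_*=\varepsilon$. By (19)–(21), $\int_0^1|y-y^*|\le M\sqrt\theta$. The function $\operatorname{Re}y^*=-\sin(t/\varepsilon)$ has $2N$ full periods. The polynomial $\operatorname{Re}y$ does not change sign on at least $N$ of them, and each of these contributes at least $2\varepsilon$ to the integral. Thus $M\sqrt\theta\ge1/(2\pi)$, which is impossible for small $\theta$. Hence $\Delta>\theta\varepsilon^2$. ∎

**Remark 14.** Parts (a) and (c) show that the exponents in Theorem 9 are optimal. The bound in (a) applies to every feasible FOH funnel, however many checking points or convexification iterations produced it. These are worst-case statements, since $\varepsilon$ depends on $N$ within a bounded family. A particular problem may converge faster. Part (b) concerns one fixed problem, but its channel matrices vary in time, so Theorem 9 does not cover it.

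### B. Holds with jumps

The formulation in [1] permits the held inputs to jump at the nodes. Such nodal solutions can overstate the entry at first order, which no post-processing can repair.

**Theorem 15.** *There is a time-invariant linear problem satisfying Assumption 1 with the following property. For every large $N$, it has a uniformly $\Lambda$-bounded Lyapunov-type nodal solution with a discontinuous FOH, relative to which every feasible funnel has loss at least $1/(7N)$.*

*Proof.* Let $T=1$ and consider
$$
\dot\eta_0=0,\quad\dot\eta_1=\eta_2,\quad\dot\eta_2=\xi,\qquad|\xi|\le1,\quad|\eta_0+\eta_2|\le1 .
$$
With coordinate vectors $e_0,e_1,e_2$, put $Q_f=e_0e_0^\top+(e_0+e_1)(e_0+e_1)^\top+e_2e_2^\top$. The terminal ellipsoid contains $e_0$ and lies in $\{|\eta_0-\eta_1|\le1\}$. A small multiple of $e^{2t}I$, with $Y=0$, is strictly feasible.

On each subinterval take $\xi=1-2(t-t_k)/h$, and let $x(t)$ be the trajectory from $(1,-h/6,0)$. Then $x_2$ vanishes at the nodes, $x_1$ gains $h^2/6$ per subinterval, and $x(1)=e_0$. The pair $(xx^\top,\xi x^\top)$ obeys the Lyapunov-type dynamics with $Z_1=0$ and satisfies all nodal constraints.

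Replace $\xi x^\top$ by its affine interpolant on each subinterval. The component $\xi x_0$ is unchanged, and $\xi x_1$ changes by $O(h^2)$. The component $\xi x_2$, which is $O(h)$ and has zero mean on every subinterval, is replaced by zero. Hence the solution of the funnel dynamics changes by $O(h^2)$. Lemma 5 gives a nodal solution with matrix $xx^\top+O(h^2)$ and entry at least $(1-Mh^2)x(0)x(0)^\top$. It is uniformly $\Lambda$-bounded, since $x$ is uniformly Lipschitz.

Now suppose that a feasible funnel has entry at least $\varrho^2x(0)x(0)^\top$, with $\varrho>0$. By mixing with the strictly feasible funnel and passing to the limit, we may take it positive definite. Its closed-loop trajectory from $\varrho x(0)$ satisfies $\eta_0=\varrho$ and $\eta_2\le1-\varrho$. Thus $\eta_1(1)\le1-\varrho-\varrho h/6$. The terminal condition $\eta_0-\eta_1\le1$ gives $\varrho\le(1+h/12)^{-1}$.

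A loss $\Delta$ therefore satisfies $(1-\Delta)(1-Mh^2)\le(1+h/12)^{-2}$, so $\Delta\ge h/6-O(h^2)$. ∎

## VII. Conclusion

Under Assumption 1, bounded funnels are approximated by holds of order $p$ at the sharp worst-case rate $N^{-2(p+1)/(p+2)}$, and by polynomials of degree $N$ at the rate $N^{-2}$. The two funnel dynamics of [1] have the same worst-case order, although their constants may differ. For a continuous FOH, nodal constraints followed by a filter attain the optimal order $4/3$. If the held inputs may jump, a Lyapunov-type nodal solution can report an entry that is too large at first order.

The constants have not been optimized or tested numerically. The upper bounds do not cover time-varying channel matrices or rotating input normals. They also do not cover minimizing sequences for Lipschitz channels along which the rates or multipliers are unbounded.
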